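# Limits to model checking for stationary log Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how strongly a planar point pattern can contradict the hypothesis that it comes from some stationary log Gaussian Cox process, when neither isotropy nor a bound on the variance is assumed. A stationary point process with finite second moments is shown to be a Cox process if and only if, for counts in cells of any given size, its relative entropy per unit area from a suitable log Gaussian Cox process is arbitrarily small. Tests based on $M\times M$ cell counts, with non-vanishing power against a stationary Cox process of finite intensity, must have size at least $\exp(-CM\log M)$. Related bounds hold for exactly observed patterns under regularity conditions on the intensity. Against Neyman-Scott processes, polynomially small size is attainable. We also exhibit an isotropic Cox process which violates the third-order identity of log Gaussian Cox processes, but against which no test has more power than size.

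*Key words*: Cox processes; error exponents; goodness-of-fit tests; Neyman-Scott processes; relative entropy; third-order properties.

AMS subject classification: Primary 60G55, 62M30. Secondary 60G15, 62G10.

# 1 Introduction

A log Gaussian Cox process is a Poisson process whose intensity is the exponential of a Gaussian field (Coles and Jones, 1991; Møller *et al.*, 1998). Møller *et al.* (1998) showed that a stationary process of this kind is specified by its intensity $\rho$ and pair correlation function $g$, and that its product densities factorize. In particular, the third-order characteristic

$$z(t)=\frac1{\pi^2t^4}\int_{|x|\le t}\int_{|y|\le t}\frac{\rho^{(3)}(0,x,y)}{\rho^3g(x)g(y)g(x-y)}\,dx\,dy \tag{1}$$

is identically one. They used $z$ for model checking, and their simulations suggested that some Thomas processes are hard to tell from log Gaussian Cox processes.

Since $z=1$ for every stationary covariance, this identity examines the log Gaussian assumption as such. In this paper we ask how good any check of that assumption can be. The class is described by one number and one function, so one might expect the evidence against it to grow in proportion to the observed area. For Cox alternatives this is false. We obtain the following results.

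(i) For cell counts, the infimum over stationary log Gaussian Cox processes of the relative entropy per unit area is zero for every stationary Cox process with finite second moments. This property, required for all cell sizes, characterizes Cox processes (Theorem 1).

(ii) Tests based on $M\times M$ cell counts which retain power against some stationary Cox process of finite intensity have size at least $\exp(-CM\log M)$ (Theorem 2). Up to a logarithm, the exponent is at most the perimeter of the window.

(iii) For exact locations the exponent is $o(M^2)$ if the alternative has a square integrable intensity, and at most $M^{1+o(1)}$ under smoothness and moment conditions satisfied by Thomas processes (Theorem 3). In the other direction, size $M^{-1+\gamma}$ is attainable against Neyman-Scott processes with Poisson cluster sizes, for any $\gamma>0$ (Theorem 4).

(iv) There is an isotropic Cox process with $z(t)>1$ for all $t>0$ against which no test has more power than size (Theorem 5).

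The null hypothesis allows anisotropic covariances, and our constructions use them. In Theorems 1–3 the variance is also unrestricted. Thus the results concern the general stationary class, and they do not question checks of a fitted isotropic parametric model.

Model checking has advanced considerably since 1998. Coeurjolly *et al.* (2017) found the Palm distributions of log Gaussian Cox processes, Myllymäki *et al.* (2017) introduced global envelope tests, and Biscio *et al.* (2020) gave asymptotic tests which cover compactly supported covariances. The tests surveyed by Fend and Redenbach (2025) address simple or parametric hypotheses. The nearest negative result known to us is that lognormal fields on finite sets share all their moments with other fields (Carron and Neyrinck, 2012). That limits methods based on moments, whereas our bounds apply to all tests.

Several of our ideas have precedents. Bounding power through mixtures of null distributions is classical (Bahadur and Savage, 1956; Romano, 2004). Bickel and Bühlmann (1996) found an unexpectedly large closure for linear time series, and Xu (1998) constructed an ergodic process at zero divergence rate from all stationary processes, with no Gaussian structure imposed. The selection step in Section 3 is modelled on the random energy model (Derrida, 1981).

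Section 2 fixes the notation and collects two Gaussian constructions. Relative entropy is treated in Section 3, and lower bounds for tests in Sections 4 and 5. Sections 6 and 7 concern particular alternatives. A Laplace approximation is deferred to the Appendix.

# 2 Notation and preliminaries

Gaussian fields are taken to have continuous realizations. Let $\mathcal L$ be the set of distributions of stationary log Gaussian Cox processes on $\mathbb R^2$ whose Gaussian field has an infinitely differentiable covariance with compact support. These processes are ergodic by Theorem 3 of Møller *et al.* (1998).

A *test* is a measurable function $\varphi$, with values in $[0,1]$, of the pattern in a bounded window. Its *size* is
$$\alpha(\varphi)=\sup_{Q\in\mathcal L}E_Q\varphi ,$$
and its *power* against a process is its mean under that process. Our lower bounds remain true for any null class containing $\mathcal L$.

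The *cells* of side $\delta$ are $D_p=\delta(p+[0,1)^2)$, $p\in\mathbb Z^2$. Let $I_M=\{0,\dots,M-1\}^2$, let $W_M$ be the union of the cells indexed by $I_M$, and let $N_p$ be the number of points in $D_p$. If the process has distribution $P$, write $P_M$ for the distribution of $(N_p)_{p\in I_M}$. With KL denoting relative entropy, put
$$h_\delta(P|Q)=\limsup_{M\to\infty}(\delta M)^{-2}\,\mathrm{KL}(P_M|Q_M).$$
Since $\mathcal L$ is invariant under dilations, we take $\delta=1$ unless otherwise stated.

For a Cox process with directing measure $\Lambda$ we write $\Lambda_p=\Lambda(D_p)$. For a nonnegative array $\lambda$, let $|\lambda|$ be its sum and $\pi_\lambda$ the distribution of independent Poisson counts with means $\lambda_p$. Then

$$\pi_{\lambda'}(n)\ge e^{|\lambda|-|\lambda'|}\pi_\lambda(n)\ \text{ if }\lambda\le\lambda',\qquad \pi_{\lambda'}(n)\ge e^{-\epsilon|n|}\pi_\lambda(n)\ \text{ if }e^{-\epsilon}\lambda\le\lambda'\le\lambda. \tag{2}$$

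The first inequality also holds for distributions of Poisson processes on a window, with integrals in place of sums.

We use four facts about centred Gaussian measures on spaces of continuous functions on a compact set. The supremum norm has all exponential moments. Every ball about zero has positive probability. Shifting a symmetric set by a Cameron-Martin vector of norm $a$ multiplies its probability by at least $e^{-a^2/2}$. For these three, see Bogachev (1998). Finally, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities (Royen, 2014).

**2.1 Wave sums:** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $dw$ be the uniform probability on $\mathbb T^k$. A *wave sum with $q$ waves* on $\mathbb R^2\times\mathbb T^k$ is a function

$$H(s,w)=\mu+\sum_{i=1}^q\{a_i\cos(\omega_i\cdot s+v_i\cdot w)+a_i'\sin(\omega_i\cdot s+v_i\cdot w)\}, \tag{3}$$

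where $\omega_i\in\mathbb R^2$ and $v_i\in\mathbb Z^k$. Its *Gaussian version* $G$ is obtained by replacing the coefficients $a_i,a_i'$ by independent $N(0,\sigma^2)$ variables. Suppose that $\sigma\ge1$ and that all $|a_i|,|a_i'|\le\sigma$. Requiring each variable to lie within $\eta/(2q)$ of its coefficient gives

$$\Pr(\sup|G-H|\le\eta)\ge\{\eta/(8q\sigma)\}^{2q},\qquad 0<\eta\le1. \tag{4}$$

Fix a smooth $\kappa_0\ge0$ supported in the open disc of radius $1/2$, with $\int\kappa_0^2=1$. Let $\xi$ be the convolution of $\kappa_0$ with white noise, and $r_0$ its correlation function. Below, $\xi_i,\xi_i'$ are copies of $\xi$ built from independent white noises. When $k=0$, put

$$G_\ell(s)=\mu+\sigma\sum_{i=1}^q\{\xi_i(s/\ell)\cos(\omega_i\cdot s)+\xi_i'(s/\ell)\sin(\omega_i\cdot s)\}. \tag{5}$$

This field is stationary with covariance $\sigma^2r_0(s/\ell)\sum_i\cos(\omega_i\cdot s)$, so it defines a member of $\mathcal L$. As $\ell\to\infty$ it converges almost surely, uniformly on bounded sets, to a copy of $G$. Hence the corresponding Cox processes converge in total variation on bounded windows.

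The variable $w$ can be realized by rapid oscillation in the plane.

**Lemma 1.** Let $F\ge0$ be continuous on $\mathbb R^2\times\mathbb T^k$, let $v\in\mathbb R^k$ have rationally independent coordinates, and let $W$ be a bounded Borel set. Put $F_\theta(s)=F(s,\theta s_1v)$ and $\bar F(s)=\int F(s,w)dw$.

(a) $\int_WF_\theta\to\int_W\bar F$ as $\theta\to\infty$.

(b) If $\theta$ is uniform on $[\Theta,2\Theta]$, the Cox process on $W$ with intensity $F_\theta$ converges in total variation, as $\Theta\to\infty$, to the Poisson process with intensity $\bar F$.

*Proof.* For (a), approximate $F$ uniformly by trigonometric polynomials in $w$ and apply the Riemann-Lebesgue lemma.

For (b), the density of a pattern $\{x_1,\dots,x_n\}$ with respect to the unit rate Poisson process is the average over $\theta$ of $\exp\{\int_W(1-F_\theta)\}\prod_iF_\theta(x_i)$. The exponential converges by (a). For almost every pattern the $nk$ numbers $x_{i1}v_j$ are rationally independent. Equidistribution of the linear flow on $\mathbb T^{nk}$ then shows that the average of the product tends to $\prod_i\bar F(x_i)$. Scheffé's lemma completes the proof. $\Box$

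Let $G$ be the Gaussian version of (3). For each $\theta$, the field $G(s,\theta s_1v)$ is a Gaussian wave sum on $\mathbb R^2$, and so a limit of fields (5). Applying Lemma 1(b) conditionally on $G$ shows that every test satisfies

$$E\varphi\le\alpha(\varphi)\quad\text{under the Cox process with intensity }\int e^{G(s,w)}dw. \tag{6}$$

**2.2 Periodic trends:** A periodic trend can be imitated within $\mathcal L$ at a small cost per unit area.

**Lemma 2.** Let $Y$ be a stationary Gaussian field with smooth compactly supported covariance, let $f$ be continuous and periodic in both coordinates, and let $Q^f$ be the distribution of the Cox process with intensity $e^{f+Y}$. For every $\epsilon>0$ there is $Q\in\mathcal L$ such that, for all large $M$ and all $n$,
$$Q_M(n)\ge e^{-\epsilon(M^2+|n|)}Q^f_M(n).$$

*Proof.* Choose a wave sum on $\mathbb R^2$, with $q\ge1$ waves, which is uniformly within $\epsilon/4$ of $f-\epsilon/2$. Let $G_\ell$ be given by (5) with $\sigma=1$, independently of $Y$, and let $Q$ correspond to $G_\ell+Y$. Put $\eta=\epsilon/(8q)$ and $L=\lceil M/\ell\rceil$. If each of the $2q$ fields in (5) stays within $\eta$ of its coefficient on $[0,L]^2$, then $f-\epsilon\le G_\ell\le f$ on $W_M$.

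Adding $a/\int\kappa_0$ to the white noise on $[-1,L+1]^2$ shifts $\xi$ by $a$ on $[0,L]^2$. The Gaussian facts above therefore give
$$\Pr\Big(\sup_{[0,L]^2}|\xi-a|\le\eta\Big)\ge\exp\Big\{-\frac{a^2(L+2)^2}{2(\int\kappa_0)^2}\Big\}\Pr\Big(\sup_{[0,1]^2}|\xi|\le\eta\Big)^{L^2}.$$
So the required event has probability at least $e^{-cL^2}$, where $c$ does not depend on $\ell$ or $M$. This is at least $e^{-\epsilon M^2}$ when $\ell^2\ge4c/\epsilon$ and $M\ge\ell$. Now use the second inequality in (2). $\Box$

# 3 Relative entropy

We first show that one log Gaussian Cox process can imitate independent choices, block by block, from an arbitrary list of intensity patterns. The essential point is that the loss per block does not depend on the length of the list.

For $b\in\mathbb Z^2$, *block* $b$ consists of the cells indexed by $mb+I_m$. Write $n_b$ for the counts in that block.

**Proposition 1.** Let $\lambda_1,\dots,\lambda_J$ be strictly positive arrays on $I_m$, with $J^{-1}\sum_j(3+|\lambda_j|)\le a$. Put $\bar\pi=J^{-1}\sum_j\pi_{\lambda_j}$ and let $0<\epsilon\le1$. There is $Q\in\mathcal L$ such that, for all large multiples $M$ of $m$ and all $n$,

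$$Q_M(n)\ge e^{-3\epsilon(M^2+|n|)}\prod_{b\in I_{M/m}}\frac{\epsilon}{100a}\,\bar\pi(n_b). \tag{7}$$

*Proof. Step 1: selecting one pattern.* Put $q=1/(8aJ)$, define $t>1$ by $(2\pi)^{-1/2}t^{-1}e^{-t^2/2}=q$, and let $\sigma=2t$. For independent standard normal $Z_i$, put $w_i=e^{\sigma(Z_i-t)}$. The normal density at $t-u$ equals $qt\,e^{tu-u^2/2}$, whence
$$\Pr(e^{-\epsilon}<w_i<1)\ge\epsilon q/2,\qquad\Pr(Z_i>t)\le q,\qquad E[w_i;Z_i\le t]\le q.$$
By Markov's inequality, $\sum_{i\ne j}(3+|\lambda_i|)w_i\ge1$ with probability at most $Jq+aJq\le1/4$. This event is independent of $w_j$.

Now let $w_i(s)=\exp\{\sigma(\xi_i(s/\ell)-t)\}$ and consider the event

$$e^{-\epsilon}<w_j<1\ \text{ on }[0,m]^2,\qquad\sum_{i\ne j}(3+|\lambda_i|)\sup_{[0,m]^2}w_i<1. \tag{8}$$

By continuity and Fatou's lemma, the lower limit of its probability as $\ell\to\infty$ is at least $3\epsilon q/8$. Fix $\ell$ such that for every $j$ the probability is at least $q_0=\epsilon/(32aJ)$. The $J$ events are disjoint, since (8) forces $w_i<1/3<e^{-\epsilon}$ for $i\ne j$.

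*Step 2: storing many fields in one.* Choose an integer $K$ with $(K-1)m\ge\ell$ and an odd integer $T\ge JK^2$. Assign distinct labels $\tau(b,j)\in\{0,\dots,T-1\}$ to the pairs $(b\bmod K,\,j)$. Put
$$u_\tau=\frac{\tau+1/2}T,\qquad d(u)=\frac1T\sum_{|k|<T/2}e^{2\pi iku},\qquad Y(s)=\sigma\sum_{\tau=0}^{T-1}d(s_1-u_\tau)\,\xi_\tau(s/\ell).$$
Orthogonality of characters gives $\sum_\tau d(u-u_\tau)d(u'-u_\tau)=d(u-u')$. Thus $Y$ is stationary, with smooth compactly supported covariance $\sigma^2r_0(s/\ell)d(s_1)$.

At the interior point $s_{p,\tau}=p+(u_\tau,1/2)$ of $D_p$ we have $Y(s_{p,\tau})=\sigma\xi_\tau(s_{p,\tau}/\ell)$. For $p$ in block $b$, define
$$\Lambda^0_p=e^{-\sigma t}\sum_{j=1}^J\lambda_{j,p-mb}\exp Y(s_{p,\tau(b,j)}).$$

Let $E_{b,j}$ be the event (8), translated to block $b$ and formed from the fields $\xi_{\tau(b,1)},\dots,\xi_{\tau(b,J)}$. Two different blocks either use different white noises or are at distance at least $\ell$. So events belonging to different blocks depend on disjoint parts of the noise. Consequently, as $\mathbf j=(j_b)_{b\in I_{M/m}}$ varies, the events $E_{\mathbf j}=\bigcap_bE_{b,j_b}$ are disjoint and each has probability at least $q_0^{(M/m)^2}$. On $E_{\mathbf j}$,

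$$\Lambda^0_p\ge e^{-\epsilon}\lambda_{j_b,p-mb}\quad(p\in mb+I_m),\qquad\sum_{p\in mb+I_m}\Lambda^0_p\le|\lambda_{j_b}|+1. \tag{9}$$

*Step 3: the trend.* The variable $\Lambda_p^0$ is the integral of $e^Y$ over $D_p$ with respect to an atomic measure of period $mK$. For $0<\eta<1/(2T)$, convolve this measure with a continuous probability density supported in the disc of radius $\eta$, and add the constant $\eta$. Write the resulting function as $e^f$. Then $f$ is continuous and periodic. Put
$$\Lambda_p=\int_{D_p}e^{f+Y},\qquad\Delta_p=|\Lambda_p-\Lambda_p^0|+|\log\Lambda_p-\log\Lambda^0_p|.$$
As $\eta\to0$, $\Delta_p$ tends to zero almost surely, and it is bounded by a constant times $\exp(\sup_{D_p}|Y|)$. Hence $E\Delta_p\to0$, uniformly in $p$ by periodicity.

Let $K_0$ bound the number of blocks within distance $\ell$ of a cell. The variable $\Delta_p$ and the events of those blocks are jointly independent of the events of all other blocks. Therefore $E[\Delta_p|E_{\mathbf j}]\le q_0^{-K_0}E\Delta_p$. Fix $\eta$ so that this is at most $\epsilon$ for all $p$, $M$ and $\mathbf j$.

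Jensen's inequality and (9) now give
$$\log E[\pi_\Lambda(n)|E_{\mathbf j}]\ge\sum_b\{\log\pi_{\lambda_{j_b}}(n_b)-1\}-2\epsilon|n|-\epsilon M^2.$$
Summing the contributions of the disjoint events $E_{\mathbf j}$, we obtain
$$Q^f_M(n)\ge e^{-2\epsilon|n|-\epsilon M^2}\prod_b e^{-1}q_0J\,\bar\pi(n_b).$$
Since $32e<100$, Lemma 2 yields (7). $\Box$

**Theorem 1.** Let $X$ be a stationary point process with distribution $P$, whose counts in bounded sets have finite second moments. Then $X$ is a Cox process if and only if
$$\inf_{Q\in\mathcal L}h_\delta(P|Q)=0\quad\text{for every }\delta>0.$$

*Proof.* Suppose that $X$ is a Cox process of intensity $\rho$, and take $\delta=1$. The Shannon entropy $\mathcal H_m$ of $P_m$ is finite, and by subadditivity $\mathcal H_m/m^2$ converges to a limit $\mathcal H$.

We have $P_m=E\pi_\Lambda$, where $\Lambda=(\Lambda_p)_{p\in I_m}$. Draw $L$ independent copies of this array and add $m^{-2}$ to every entry. Append $L$ copies of the array $\mathbf 1$ of ones, and let $\bar\pi$ be the mixture over the resulting list. By (2) and the law of large numbers, almost surely
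$$\liminf_{L\to\infty}\bar\pi(n)\ge P_m(n)/(2e)\quad\text{for all }n.$$
Also $0\le-\log\bar\pi\le\log2-\log\pi_{\mathbf 1}$, and the last function is $P_m$-integrable by the moment assumption. The reverse Fatou lemma shows that some list satisfies
$$-\sum_nP_m(n)\log\bar\pi(n)\le\mathcal H_m+2.$$
By the law of large numbers again, the list can be taken to satisfy the condition of Proposition 1 with $a=(\rho+5)m^2$.

Take logarithms in (7) and integrate with respect to $P_M$. Since $\mathrm{KL}(P_M|Q_M)$ is nondecreasing in $M$, it suffices to consider multiples of $m$. We get
$$h_1(P|Q)\le3\epsilon(1+\rho)+\Big(\frac{\mathcal H_m}{m^2}-\mathcal H\Big)+\frac{2+\log\{100(\rho+5)m^2/\epsilon\}}{m^2}.$$
Let $m\to\infty$ and then $\epsilon\to0$.

For the converse, let $c_m$ be the infimum of $\mathrm{KL}(P_m|R)$ over all mixtures $R$ of the distributions $\pi_\lambda$ on $I_m$. Let $Q\in\mathcal L$ and let $m$ divide $M$. Draw $N$ from $P_M$, and then draw $\lambda$ from the posterior distribution, under $Q$, of the cell means given $N$. Write $P^\lambda$ for the resulting conditional distribution of $N$ given $\lambda$, and use the subscript $b$ for restriction to block $b$. Then
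$$\mathrm{KL}(P_M|Q_M)\ge E\,\mathrm{KL}(P^\lambda|\pi_\lambda)\ge\sum_bE\,\mathrm{KL}(P^\lambda_b|\pi_{\lambda_b})\ge(M/m)^2c_m.$$
The first inequality is the chain rule, and the second holds because $\pi_\lambda$ is a product measure. The third follows from joint convexity and stationarity.

Thus the stated condition implies that $c_m=0$ for every $m$ and $\delta$. By Pinsker's inequality and stationarity, there are Cox processes $X_k$ whose counts in cells of side $1/k$ covering $[-k,k]^2$ can be coupled to agree with those of $X$ with probability at least $1-1/k$. Hence $X_k\to X$ in distribution. A limit in distribution of Cox processes is a Cox process (see Kallenberg, 2017), so $X$ is one. $\Box$

In particular, at any fixed resolution, the expected log likelihood per unit area of a Thomas or Matérn cluster process is matched arbitrarily well by log Gaussian Cox processes with finite ranges of dependence.

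# 4 Tests based on cell counts

An arbitrary function on an $M\times M$ grid has $M^2$ Fourier coefficients. The next lemma shows that $O(M)$ waves suffice to produce it, if they are exponentiated and then averaged. The remaining information is carried by the frequencies, which belong to the covariance and so cost no probability.

Define the unit vectors
$$e_M(u)=M^{-1/2}\big(\cos(2\pi ju/M),\ \sin(2\pi ju/M)\big)_{j=0}^{M-1}\in\mathbb R^{2M}.$$
In Sections 4 and 5, $C$ denotes absolute constants which may differ between occurrences, and $\|\cdot\|$ is the operator norm.

**Lemma 3.** Let $L\ge M\ge2$, and let $b(s)=e_M(s_1)^{\mathsf T}Be_M(s_2)$, where $B$ is a real matrix with $\|B\|\le L$. There is a wave sum $H$ on $\mathbb R^2\times\mathbb T^{4M}$, with $12M$ waves and all $|a_i|,|a_i'|\le L^C$, such that
$$\Big|\log\int e^{H(s,w)}dw-b(s)\Big|\le1/L\quad\text{for all }s.$$

The proof is given in the Appendix.

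**Theorem 2.** Let $L\ge M\ge2$. For every nonnegative array $\lambda$ on $I_M$ with $|\lambda|\le L$ there is $Q\in\mathcal L$ such that

$$Q_M(n)\ge L^{-CM}\pi_\lambda(n)\quad\text{for all }n. \tag{10}$$

Consequently, if a test $\varphi$ depends only on the cell counts in $W_M$, its power $\beta$ against any stationary Cox process of finite intensity $\rho$ satisfies

$$\beta\le M^{CM}\alpha(\varphi)+\rho/M. \tag{11}$$

*Proof.* Replacing $L$ by a fixed power, we may assume that it exceeds any given absolute constant. Add $M^{-2}$ to each $\lambda_p$. By (2) this costs a factor $e$, and now $|\log\lambda_p|\le2\log L\le L$.

The vectors $e_M(j+1/2)$, $0\le j<M$, are orthonormal. Put
$$B=\sum_{p\in I_M}(\log\lambda_p)\,e_M(p_1+\tfrac12)\,e_M(p_2+\tfrac12)^{\mathsf T}.$$
Then $\|B\|\le L^2$, and the associated function $b$ equals $\log\lambda_p$ at the centre of $D_p$. Since $|e_M'|\le2\pi$, its Lipschitz constant is at most $9L^2$.

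Let $c(s)$ be proportional to $\exp\{-L^8(\cos2\pi s_1+\cos2\pi s_2)\}$, with integral one over each cell. We have $8u^2\le1-\cos2\pi u\le2\pi^2u^2$ for $|u|\le1/2$. So within a cell, at displacement $x$ from its centre, $c\le CL^8\exp(-8L^8|x|^2)$. It follows that
$$\int_{D_p}e^bc=\lambda_p\{1+O(L^{-2})\}.$$

Take $H$ from Lemma 3, with $L^2$ in place of $L$, and put
$$f(s)=H(s,\theta s_1v)+\log c(s)+2/L.$$
By Lemma 1(a) we can fix $\theta$ so large that $\int_{D_p}e^f$ lies between $e^{1/L}\lambda_p$ and $e^{3/L}\lambda_p$ for every $p\in I_M$.

The function $f$ is a wave sum on $\mathbb R^2$ with $12M+2$ waves and coefficients bounded by $L^C$. By (4), its Gaussian version is within $1/(2L)$ of $f$ with probability at least $L^{-CM}$. For large $\ell$, the field (5) is therefore within $1/L$ of $f$ on $W_M$ with at least half this probability. Let $Q$ correspond to that field. On the event just described, the cell means lie between $\lambda_p$ and $e^{4/L}\lambda_p$, so their sum exceeds $|\lambda|$ by at most an absolute constant. Now (2) gives (10).

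By (10), the mean of $\varphi$ under $\pi_\lambda$ is at most $L^{CM}\alpha(\varphi)$. To obtain (11), condition on the directing measure, take $L=M^3$, and use $\Pr\{\Lambda(W_M)>M^3\}\le\rho/M$. $\Box$

Taking $\lambda=n$ in (10) gives a consequence for likelihood inference.

**Corollary.** For $M\ge2$ and every array of counts $n$ on $I_M$,
$$0\le\log\pi_n(n)-\sup_{Q\in\mathcal L}\log Q_M(n)\le CM\log(M+|n|).$$

So maximum likelihood over $\mathcal L$ fits cell counts almost as well as the saturated Poisson model, which has a free parameter for each cell.

# 5 Exactly observed patterns

Exact locations could reveal the rapid oscillations used above. Lemma 1(b) removes this difficulty by mixing over the frequency.

**Lemma 4.** Let $L\ge K\ge2$ and let $W$ be a bounded window. Let $b$ be a real trigonometric polynomial with a common period and degree less than $K$ in the two variables, such that $\sup|b|\le L$ and $\int_We^b\le L$. Then the power of any test $\varphi$ on $W$ against the Poisson process with intensity $e^b$ is at most $L^{CK}\alpha(\varphi)$.

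*Proof.* After a dilation the period is $K$. Then $b(s)=e_K(s_1)^{\mathsf T}Be_K(s_2)$, where the entries of $B$ are bounded by $4KL$, so that $\|B\|\le8L^3\le L^6$. Take $H$ from Lemma 3, with $L^6$ in place of $L$, and let $G$ be the Gaussian version of $H+2/L$. By (4), with probability at least $L^{-CK}$,
$$e^{b(s)}\le\int e^{G(s,w)}dw\le e^{b(s)+4/L}\quad\text{for all }s.$$
On this event the total intensity in $W$ exceeds $\int_We^b$ by at most an absolute constant. The result follows from (2) and (6). $\Box$

**Theorem 3.** Let $X$ be a Cox process with a measurable stationary intensity process $\Lambda(s)$. Let $\varphi_M$ be arbitrary tests on $W_M$ whose powers $\beta_M$ against $X$ are bounded away from zero.

(a) If $E\Lambda(0)^2<\infty$, then $\log\alpha(\varphi_M)=o(M^2)$.

(b) Suppose that $\log\Lambda$ has infinitely differentiable realizations, and that the supremum norms on the unit square of $\log\Lambda$ and of each of its derivatives have finite second moments. Then $\alpha(\varphi_M)\ge\exp(-M^{1+o(1)})$.

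*Proof.* (a) Put $k(x,x')=x\log(x/x')-x+x'$. Its integral gives the relative entropy between two Poisson processes. Given $\epsilon>0$, let $y$ be $\log\Lambda$ truncated to $[-c,c]$, with $c$ so large that $Ek(\Lambda(0),e^{y(0)})\le\epsilon$.

Extend the restriction of $y$ to $W_M$ periodically, and let $b$ be its Fejér mean of degree less than $qM$, where $q$ is an integer. Equivalently, $b$ is the convolution of the extension with $q^2F(q\,\cdot)$, where $F$ is a fixed probability density, the product of two Fejér kernels on the line. Thus $|b|\le c$. Jensen's inequality and bounded convergence give
$$\limsup_{M\to\infty}M^{-2}E\int_{W_M}|b-y|^2\le\int F(u)\,E|y(u/q)-y(0)|^2du.$$
The right side tends to zero as $q\to\infty$, because a bounded measurable stationary field is continuous in mean square.

Moreover, $k(\Lambda,e^b)\le k(\Lambda,e^y)+(\Lambda+e^c)|b-y|$. By the Cauchy-Schwarz inequality we can fix $q$ so that $E\int_{W_M}k(\Lambda,e^b)\le2\epsilon M^2$ for all large $M$.

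For any two distributions and $u>0$,
$$E_R\varphi\le e^uE_{R'}\varphi+\{\mathrm{KL}(R|R')+1\}/u,$$
by Markov's inequality for the positive part of the log likelihood ratio. Apply this conditionally on $\Lambda$, with $u=\sqrt\epsilon M^2$, and use Lemma 4 with $K=qM$ and $L=M^3$. This gives
$$\beta_M\le e^{\sqrt\epsilon M^2}M^{CqM}\alpha(\varphi_M)+2\sqrt\epsilon+o(1).$$
As $\epsilon$ is arbitrarily small, (a) follows.

(b) Fix $0<\epsilon<1$ and an integer $r>8/\epsilon$. Multiply $\log\Lambda$ by a smooth function which equals one on $W_M$, is supported in $(-1,M+1)^2$, and has derivative bounds independent of $M$. Let $y$ be the extension of the product with period $M+2$.

By a union bound over unit squares, with probability tending to one, $y$ and all its derivatives of order at most $r$ are bounded by $M$. Also $\Lambda(W_M)\le e^{M}M^2$ on this event. For the sharper bound needed in Lemma 4, recall that the intensity $\rho$ of a stationary Cox process is finite throughout this paper, as it is in Møller *et al.* (1998); this is part of the hypothesis in (b). Hence $\Lambda(W_M)\le M^3$ with probability tending to one. We work on the intersection of these events.

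Let $K=\lceil M^{1+\epsilon}\rceil$. Integration by parts bounds the Fourier coefficient of $y$ with index $j\ne0$ by $M\{(M+2)/|j|_\infty\}^r$. The coefficients with $|j|_\infty\ge K$ therefore have absolute sum $O(M^{5-\epsilon r})$, which is at most $M^{-3}$ for large $M$. Adding $M^{-3}$ to the remaining partial sum gives a trigonometric polynomial $b$ with
$$\log\Lambda\le b\le\log\Lambda+2M^{-3}\quad\text{on }W_M.$$
Then $\int_{W_M}(e^b-\Lambda)\le3$. By (2) and Lemma 4 with $L=M^4$,
$$\beta_M\le e^3M^{CK}\alpha(\varphi_M)+o(1).$$
Since $\epsilon$ is arbitrary, this proves (b). $\Box$

# 6 Comparison with Neyman-Scott processes

Here a Neyman-Scott process has Poisson parents $x_i$ of intensity $\omega>0$, Poisson cluster sizes of mean $\nu>0$, and a dispersal density $f$. It is a mixing Cox process with $\Lambda(s)=\nu\sum_if(s-x_i)$ and $\rho=\omega\nu$. Theorems 1 and 2 apply to all these processes.

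*Example 1:* For the Matérn cluster process $f$ is bounded, so Theorem 3(a) applies. For the Thomas process, $f(s)$ is proportional to $e^{-|s|^2/(2\kappa)}$, and Theorem 3(b) applies as well.

To see this, let $d(s)$ be the distance from $s$ to the nearest parent. Then $|\log\Lambda|$ is bounded by a constant times $1+d^2+\Lambda$. The derivatives of $\log\Lambda$ are polynomials in the ratios of derivatives of $\Lambda$ to $\Lambda$. Separating the parents at distance more than $2d(s)$ from the others, a ratio of order $r$ is bounded by a constant times
$$(1+2d(s))^r+\sum_i(1+|s-x_i|)^re^{-3|s-x_i|^2/(8\kappa)}.$$
The suprema of all these bounds over the unit square have finite moments of every order. $\Box$

Neyman-Scott processes can nevertheless be detected, with no assumption on the null covariance. The proof uses log-concavity (Prékopa, 1973; Borell, 1974) in two forms. If Borel sets $A,A'$ have Gaussian probabilities $p,p'$, then $(A+A')/2$ has inner probability at least $\sqrt{pp'}$. Also, integrating a jointly log-concave function against a Gaussian measure in one argument gives a log-concave function of the other.

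**Theorem 4.** Let $X$ be a Neyman-Scott process as above, and let $0<\gamma<1$. There are tests based on the cell counts in $W_M$ whose power against $X$ tends to one, and which for large $M$ reject with probability at most $M^{-1+\gamma}$ under every stationary log Gaussian Cox process.

*Proof.* For a square $D$ of area $|D|$, let $\psi(u)=E\exp\{-e^u\Lambda(D)\}$ under $X$. As $D$ grows,
$$-\frac{\log\psi(u)}{|D|}=\frac\omega{|D|}\int\Big[1-\exp\Big\{-\nu e^u\int_Df(s-x)ds\Big\}\Big]dx\longrightarrow\omega(1-e^{-\nu e^u}).$$
The limit is not convex in $u$. After merging cells, which changes $M$ only by a constant factor, we may thus assume that for $D=D_0$
$$\psi(u_2)^2<\psi(u_1)\psi(u_3),\qquad u_2=(u_1+u_3)/2.$$
Choose $\eta>0$ so that this inequality survives changes of at most $5\eta$ in the three values.

Put $F_i(x)=\exp(-e^{u_i}x)$. Polynomials times $e^{-x}$ are dense in $C_0[0,\infty)$. Hence there are bounded functions $\tilde F_i$ whose mean under the Poisson distribution with mean $x$ is within $\eta/2$ of $F_i(x)$, for all $x\ge0$.

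Let $a=M^{1+\gamma/3}$ and $d=\lfloor M/\log^2M\rfloor$. A *box* is a $d\times d$ square of cells, and $S$ is a box at the centre of $W_M$. Reject if every box in $W_M$ has a count within $a$ of $\rho d^2$, and for each $i$ the average of $\tilde F_i(N_p)$ over $S$ is within $\eta$ of $\psi(u_i)$.

Under $X$, the cumulant generating function of a box count is $\rho d^2t+O(d^2t^2)$ for $|t|\le1$. Chernoff's bound and the mean ergodic theorem show that the power tends to one.

Now let $Q$ be any stationary log Gaussian Cox process, with field $Y$. All estimates below are uniform in $Q$. Let $A_k$ be the event that $\Lambda(S+p)\le\rho d^2+2a$ for all $p\in\mathbb Z^2$ with $|p|_\infty\le kd$. It is a convex set of realizations of $Y$. Let $k_0=\lfloor(\log^2M)/4\rfloor$, and let $\bar F_i$ be the average of $F_i(\Lambda_p)$ over $S$. Put
$$\mathcal E=A_{k_0}\cap\{\Lambda(S)>\rho d^2-2a\}\cap\{\max_i|\bar F_i-\psi(u_i)|\le2\eta\}.$$
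Given any $Y\notin\mathcal E$, the Chernoff and Hoeffding bounds make the rejection probability $O(M^{-2})$. So it suffices to prove that $Q(\mathcal E)<q:=M^{-1+2\gamma/3}$ for large $M$. Suppose that $Q(\mathcal E)\ge q$.

Since $\log\Lambda(S)$ is convex in $Y$, its distribution function is log-concave. Between $u_-=\log(\rho d^2-2a)$ and $u_+=\log(\rho d^2+2a)$ it increases by a factor of at least $1+q$, and $u_+-u_-=O(a/d^2)$. With $\zeta=M^{-\gamma/4}$, log-concavity gives

$$Q\{\log\Lambda(S)\le u_--\zeta\}\le(1+q)^{-\zeta/(u_+-u_-)}\le M^{-4}. \tag{12}$$

Let $\mathcal E'=A_0\cap\{\max_i|\bar F_i-\psi(u_i)|>3\eta\}$. If $Q(\mathcal E')\ge M^{-2}$, then log-concavity and (12) provide $Y\in\mathcal E$ and $Y'\in\mathcal E'$ whose midpoint gives $S$ a mass greater than $e^{u_--\zeta}$. The cell masses of the midpoint are at most $(\Lambda_p\Lambda_p')^{1/2}$. Summing over the cells of $S$,
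$$\sum_p\Big(\sqrt{\Lambda_p}-\sqrt{\Lambda'_p}\Big)^2\le2e^{u_+}-2e^{u_--\zeta}=o(d^2).$$
Each $F_i(x)$ is a Lipschitz function of $\sqrt x$, so the averages $\bar F_i$ for $Y$ and $Y'$ differ by $o(1)$. This contradicts the definitions of $\mathcal E$ and $\mathcal E'$. Hence $Q(\mathcal E')<M^{-2}=o(q)$, and therefore

$$|E_Q[\bar F_i|A_k]-\psi(u_i)|\le4\eta,\qquad 0\le k\le k_0. \tag{13}$$

The events $A_k$ decrease, and $Q(A_{k_0})\ge q$. Since $\log(1/q)=o(k_0)$, there is $1\le k<k_0$ with $Q(A_{k+1})/Q(A_{k-1})=1-o(1)$. A translate of $A_k$ by a lattice vector of maximum norm at most $d$ lies between $A_{k+1}$ and $A_{k-1}$. By stationarity, the values $E_Q[F_i(\Lambda_p)|A_k]$ for the different cells of $S$ therefore differ by $o(1)$. By (13), each is within $5\eta$ of $\psi(u_i)$.

But $A_k$ is convex, and $e^u\Lambda_p$ is jointly convex in $(u,Y)$. So $E_Q[\exp(-e^u\Lambda_p)|A_k]$ is log-concave in $u$, contrary to the choice of $\eta$. $\Box$

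For cell counts, the smallest size compatible with power $1/2$ against a given Neyman-Scott process thus lies between $\exp(-CM\log M)$ and $M^{-1+o(1)}$. We have not determined its order within this range.

# 7 An alternative which no test detects

Møller *et al.* (1998) mention $\chi^2$ fields as another source of intensities. For one transformation of such a field, nothing like Theorem 4 is possible, even if the mean and variance of the null field are known. Let $\mathrm I_k$ denote the modified Bessel function of order $k$.

**Theorem 5.** Let $r\ge0$ be a smooth, isotropic, compactly supported correlation function, and let $Z_1,Z_2$ be independent standard Gaussian fields with correlation $r$. For $\mu\in\mathbb R$ and $\sigma>0$, let $X$ be the isotropic Cox process with intensity
$$\Lambda(s)=e^\mu\,\mathrm I_0\Big(\sigma\sqrt{Z_1(s)^2+Z_2(s)^2}\Big).$$
Then $z(t)>1$ for every $t>0$. Nevertheless, on every bounded window, the power of any test against $X$ is at most its largest rejection probability (in the sense of a supremum) over members of $\mathcal L$ whose field has mean $\mu$ and variance $\sigma^2$.

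*Proof.* We have $\Lambda(s)=\int e^{G(s,w)}dw$, where
$$G(s,w)=\mu+\sigma\{Z_1(s)\cos w+Z_2(s)\sin w\}.$$
The field $G(s,\theta s_1)$ is stationary, with mean $\mu$ and covariance $\sigma^2r(s)\cos\theta s_1$. The assertion about tests follows from Lemma 1(b), applied conditionally on $Z_1,Z_2$.

Put $c_{ij}=\sigma^2r(x_i-x_j)$. The Gaussian Laplace transform gives $\rho=e^{\mu+\sigma^2/2}$ and
$$\rho^{(n)}(x_1,\dots,x_n)=\rho^n\int_{\mathbb T^n}\exp\Big\{\sum_{i<j}c_{ij}\cos(w_i-w_j)\Big\}dw.$$
Inserting $e^{c\cos w}=\sum_{k\in\mathbb Z}\mathrm I_k(c)e^{ikw}$, we find that $g=\mathrm I_0(\sigma^2r)$ and that the integrand in (1) equals
$$1+2\sum_{k\ge1}\frac{\mathrm I_k(c_{12})\,\mathrm I_k(c_{13})\,\mathrm I_k(c_{23})}{\mathrm I_0(c_{12})\,\mathrm I_0(c_{13})\,\mathrm I_0(c_{23})}.$$
This is at least one everywhere, and greater than one when the three points are close together. $\Box$

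*Example 2:* For $\sigma^2=2$, the value used in the study of parameter estimation by Møller *et al.* (1998), the series gives $z(0+)\approx1.74$. So even a large departure from $z=1$ need not support a test which is valid over all stationary covariances. $\Box$

We do not know whether Theorems 1–3 have counterparts when the null covariance must be isotropic or its variance is bounded.

# Appendix: Proof of Lemma 3

Replacing $L$ by a fixed power, we may assume that it exceeds any given absolute constant. Put $k=4M$ and $\Phi(s)=(e_M(s_1),e_M(s_2))\in\mathbb R^k$, so that $|\Phi|^2=2$. Here $|\cdot|$ is the Euclidean norm. The matrix
$$\Sigma=\begin{pmatrix}L\,\mathrm{Id}&B\\B^{\mathsf T}&L\,\mathrm{Id}\end{pmatrix}$$
is positive semi-definite, with $\|\Sigma\|\le2L$ and $\frac12|\Sigma^{1/2}\Phi(s)|^2=L+b(s)$.

Let $T=L^4$, and obtain $A$ by rounding the entries of $T\Sigma^{1/2}$ to the nearest integers. Then $\|A/T-\Sigma^{1/2}\|\le k/T$, so $\|A\|/T\le L/2$. The vector $t=A^{\mathsf T}\Phi(s)/T$ satisfies $|t|\le L$ and

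$$\tfrac12|t|^2=L+b(s)+O(L^{-2}). \tag{14}$$

With $R=L^{20}$, define
$$H_0(s,w)=R\sum_{i=1}^k(\cos w_i-1)+\frac{\sqrt R}T\sum_{i=1}^k\Phi_i(s)\sin\{(Aw)_i\}.$$
This is well defined on $\mathbb T^k$ because $A$ has integer entries. Each product in the second sum splits into two waves. So $H_0$ is a wave sum with $3k=12M$ waves and coefficients bounded by $R$.

Substitute $w=x/\sqrt R$, where $x\in[-\pi\sqrt R,\pi\sqrt R]^k$, and compare $H_0$ with $-|x|^2/2+t\cdot x$. We have $1-\cos u\ge u^2/5$ on $[-\pi,\pi]$ and $|\sin u|\le|u|$. Hence both exponents are at most $-|x|^2/5+L|x|$, which is at most $-|x|^2/10$ when $|x|>10L$. That region contributes at most
$$e^{-5L^2}(20\pi)^{k/2}\le e^{-L^2}$$
to the integral of either exponential.

The ball $|x|\le10L$ lies inside the cube. On it, Taylor's theorem bounds the difference between the exponents by
$$(|x|^4+\|A\|^3|x|^3)/R=O(L^{-2}).$$
The Gaussian integral over $\mathbb R^k$ equals $(2\pi)^{k/2}e^{|t|^2/2}$, which is at least one. Therefore, uniformly in $s$,
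$$\int e^{H_0(s,w)}dw=(2\pi R)^{-k/2}\exp\{\tfrac12|t|^2+O(L^{-2})\}.$$
By (14), the wave sum $H=H_0+\frac k2\log(2\pi R)-L$ has the required property. $\Box$
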